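# Gaussian Approximation for Functional Adaptive Models without a Finite Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional adaptive model (FAME) relates an exponential family response to a curve $X$ through a sum of terms $f_k(\int X\beta_k)$. James and Silverman proved consistency and asymptotic normality when every $f_k$ and $\beta_k$ lies in a fixed finite dimensional space, and they left the general case open. We remove the finite dimensional assumption. For any fixed number of terms, and curves with two square integrable derivatives, the error of the entire penalized likelihood estimator is close to a Gaussian element in the norm given by the penalized information. When the smoothing parameters are held fixed, the bias vanishes in this norm. We obtain confidence intervals of optimal order for all continuous linear functionals, simultaneous bands, and a consistent choice of the number of terms.

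We assume a concave log likelihood, an identifiability condition, and independent sub-Gaussian predictors with regular projections. The indices must have a density bounded below on a box, and a term with an unbounded index must be linear outside a fixed interval. No rate of decay or spacing is imposed on the eigenvalues of the predictor.

*Some key words:* Bahadur representation; Confidence band; Functional predictor; Penalized likelihood; Projection pursuit regression; Smoothing spline.

## 1 Introduction

A flexible way to regress a scalar $Y$ on a curve $X(t)$ is to reduce the curve to a few weighted averages and let each act through its own smooth function. James and Silverman (2005) introduced this idea under the name FAME. With $\mu=E(Y\mid X)$ and a known link $g$, their model is

$$g(\mu)=\beta_0+\sum_{k=1}^r f_k\Big(\int_0^1X(t)\beta_k(t)\,dt\Big).\tag{1}$$

Their Theorems 1 and 2 show that some root of the likelihood equations is consistent and asymptotically normal. These results require the true curves to lie exactly in the span of finitely many known basis functions, and the limiting information matrix is assumed to be nonsingular. Among their open problems are a theory for general smooth curves and conditions on the predictors that ensure identifiability.

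Later work covers parts of this programme. Chen, Hall and Müller (2011) obtain a polynomial prediction rate for one nonparametric term and indicate an extension to several, but give no limit law. Balasubramanian, Müller and Sriperumbudur (2022) give rates for a single coefficient function with Gaussian predictors. Ma (2016) constructs a confidence band for the coefficient function in a single index model fitted by least squares splines, and Jiang *et al.* (2020) study a related single index model. Shang and Cheng (2015) prove a Bahadur representation for the generalized functional linear model, in which there is no unknown $f_k$. They assume polynomial behaviour of an eigensystem and remove the bias by undersmoothing. For vector predictors, Kuchibhotla and Patra (2020) prove efficiency of a single index estimated with a smoothing spline link, and Yuan (2011) settles identifiability for linearly independent indices. We know of no distribution theory for (1) with $r\ge2$ and infinite dimensional $f_k$ and $\beta_k$.

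This article supplies such a theory, under assumptions (A-1) to (A-5) below. It treats all $2r$ curves jointly and applies to the global maximizer of the penalized likelihood. Nonsingularity of the information is proved rather than assumed. The curves need no smoothness beyond a finite penalty.

Several ideas are borrowed. We work in a penalized information norm, following Shang and Cheng (2015). Tuo and Zou (2024) point out, for kernel ridge regression, that a penalty which does not grow with the sample size is suited to inference on linear functionals. Intervals based on the penalized information go back to Wahba (1983). Identifying ridge directions by differentiation is familiar from Buhmann and Pinkus (1999) and Yuan (2011), and our Lemma 2 is a quantitative form of that argument.

Section 2 defines the estimator and Section 3 states the results. Section 4 gives an example and Section 5 discusses limitations. Proofs are in the appendices.

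## 2 The model and the estimator

We observe $N$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X\in L^2[0,1]$ is recorded without error. Write $\langle X,b\rangle=\int Xb$ and $\|b\|_\Gamma^2=\operatorname{Var}\langle X,b\rangle$. Given $X$, the response follows an exponential family with known dispersion. Let $\ell(y,\eta)$ be its log density when $g(\mu)=\eta$. Primes on $\ell$ denote derivatives in $\eta$.

The parameter is $\xi=(\beta_0,f_1,\dots,f_r,\beta_1,\dots,\beta_r)$, and $F_\xi(X)$ denotes the right side of (1). Scale is fixed, as in James and Silverman (2005), by $\int\beta_k=1$.

Fix $T>0$. The $f_k$ belong to a Hilbert space $\mathcal F$ continuously embedded in the Sobolev space $\{f\in H^2[-T,T]:f(0)=0\}$. Like a natural spline, each is continued linearly beyond $\pm T$ with a continuous derivative. The $\beta_k$ belong to a Hilbert space $\mathcal B$ continuously embedded in $H^2[0,1]$. The main case is that of the full Sobolev spaces, with squared norm $\int f''^2$ plus any small positive multiple of $\int f^2$. Smoother spaces and finite spline bases are also covered.

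The estimator $\hat\xi$ is any measurable maximizer, subject to $\int\beta_k=1$, of

$$l(\xi)-\tfrac12\Omega_N(\xi,\xi),\qquad l(\xi)=\sum_{i=1}^N\ell\{Y_i,F_\xi(X_i)\},\tag{2}$$

where

$$\Omega_N(\xi,\xi)=\lambda_f\Big(\beta_0^2+\sum_k\|f_k\|_{\mathcal F}^2\Big)+\lambda_\beta\sum_k\|\beta_k\|^2_{\mathcal B}.$$

Throughout, $c$ and $C$ are positive constants free of $N$. The smoothing parameters are nonrandom and satisfy $c\le\lambda_f,\lambda_\beta\le CN^{1/5}$. This range runs from the fixed penalty of the original theory to the classical order for cubic smoothing splines. We write $\|\xi\|^2$ for the penalty with $\lambda_f=\lambda_\beta=1$.

## 3 Asymptotic theory

Let $\xi^0$ be the true parameter, $F_0=F_{\xi^0}(X)$, $Z_k=\langle X,\beta_k^0\rangle$ and $Z=(Z_1,\dots,Z_r)$. Our assumptions are as follows.

**A-1** The natural parameter is a $C^3$ function of $\eta\in\mathbb R$, with positive derivative and values interior to the natural parameter space. The function $\ell(y,\cdot)$ is concave, and for every $p$
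$$E_\eta\max_{1\le j\le3}\sup_{|t|\le1}|\ell^{(j)}(Y,\eta+t)|^p\le C_pe^{C_p|\eta|}.$$

**A-2** $E\|X\|_{L^2}^2<\infty$. For every $b\in L^2$, both $|\int b|$ and the sub-Gaussian norm of $\langle X,b\rangle$ are at most $C\|b\|_\Gamma$.

**A-3** If $W$ is a vector of at most $2r$ uncorrelated, standardized projections of $X$, then the total variation distance between $W$ and $W+a$ is at most $C|a|$ for every $a$.

**A-4** $Z$ has a density that is bounded away from zero on a nondegenerate compact box $J=J_1\times\dots\times J_r$. For each $k$, either $Z_k\in J_k$ almost surely, or $[-T,T]$ lies in the interior of $J_k$.

**A-5** If $r\ge2$, no $f_k^0$ is linear on $J_k$ and at most one is quadratic there. If $r=1$, $f_1^0$ is not constant on $J_1$.

Assumption (A-1) holds for Gaussian, logistic and probit regression, and for Poisson and gamma regression with log link. The bound on $\int b$ in (A-2) makes the scale constraint estimable. It holds, for example, when $X$ contains an independent random intercept. Assumption (A-3) holds for all log-concave predictors, including Gaussian processes.

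The first alternative in (A-4) is the customary condition for index models, and it does not restrict $f_k^0$ once $T$ is large. The second allows Gaussian indices. Assumption (A-5) is of the type introduced by Yuan (2011). Linear terms, or pairs of quadratic terms, can be mixed without changing their sum.

Let $S=\ell'(Y,F_0)$, $w(\eta)=E_\eta\ell'(Y,\eta)^2$ and $w=w(F_0)$. Let $\mathcal U$ be the space of perturbations $u=(h_0,h_1,\dots,h_r,b_1,\dots,b_r)$ of $\xi$ with $\int b_k=0$. Put

$$H(z)=h_0+\sum_kh_k(z_k),\qquad Du=H(Z)+\sum_kf_k^{0\prime}(Z_k)\langle X,b_k\rangle .$$

Let $\mathcal N$ consist of the $u$ for which $H(Z)$ and all $\langle X,b_k\rangle$ vanish almost surely. Adding such a $u$ to $\xi^0$ does not change the model, so we take the version of $\xi^0$ orthogonal to $\mathcal N$.

The information, the penalized information and the associated norm are

$$V_N(u,v)=N\,E(w\,Du\,Dv),\qquad I_N=V_N+\Omega_N,\qquad \|u\|_N^2=I_N(u,u).$$

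Define the linear term $u^*$ and the bias $m_N$ in $\mathcal U$ by

$$I_N(u^*,u)=\sum_iS_i\,Du(X_i),\qquad I_N(m_N,u)=-\Omega_N(\xi^0,u)\qquad(u\in\mathcal U).$$

Then $u^*$ has mean zero and covariance $I_N^{-1}V_NI_N^{-1}$. For a nonzero continuous linear functional $L$ on $\mathcal U$, let

$$\sigma_N(L)=\sup_{\|u\|_N\le1}L(u),\qquad s_N^2(L)=\operatorname{Var}L(u^*)\le\sigma_N^2(L).$$

**Theorem 1** *Assume (A-1) to (A-5). With probability tending to one, (2) has a maximizer. After relabelling its terms, $\|\hat\xi-\xi^0\|_N=O_P(N^{1/6+\varepsilon})$ for every $\varepsilon>0$. In particular $\|\hat\beta_k-\beta_k^0\|_\Gamma\to0$ in probability, and $\hat\beta_0+\sum_k\hat f_k(z_k)$ is uniformly consistent on $J$.*

**Theorem 2** *Assume (A-1) to (A-5), and label the terms as in Theorem 1. For every $\varepsilon>0$,*

$$\|\hat\xi-\xi^0-m_N-u^*\|_N=O_P(N^{-1/40+\varepsilon}).\tag{3}$$

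*On an enlarged probability space, (3) also holds with $u^*$ replaced by a centered Gaussian element $G_N$ with covariance $I_N^{-1}V_NI_N^{-1}$. If $\lambda_f$ and $\lambda_\beta$ are bounded, then $\|m_N\|_N\to0$, and hence*

$$\sup_L\frac{|L(\hat\xi-\xi^0)-L(G_N)|}{\sigma_N(L)}\to0\quad\text{in probability},\tag{4}$$

*where the supremum is over all nonzero continuous linear functionals.*

With finite bases, fixed penalties and $\mathcal N=\{0\}$, this reduces to the conclusion $\sqrt N(\hat\xi-\xi^0)\Rightarrow N(0,\bar I^{-1})$ of James and Silverman, where $\bar I=V_N/N$. In general, (3) and Lemma 6 below also give $\|\hat\beta_k-\beta_k^0\|_\Gamma=O_P(N^{-2/5})$.

To estimate variances, let $\hat D$ be the derivative of $F_\xi$ at $\hat\xi$, and put

$$\hat V_N(u,v)=\sum_iw\{F_{\hat\xi}(X_i)\}\,\hat Du(X_i)\,\hat Dv(X_i).$$

Substituting $\hat V_N$ for $V_N$ defines $\hat I_N$, $\hat\sigma_N$ and $\hat s_N$.

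**Corollary 1** *Assume (A-1) to (A-5) and bounded smoothing parameters. Let $L$ be a nonzero continuous linear functional, which may depend on $N$.*

*(a) The interval $L(\hat\xi)\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_N(L)$ has asymptotic coverage at least $1-\alpha$.*

*(b) If $\liminf s_N(L)/\sigma_N(L)>0$, then $L(\hat\xi-\xi^0)/\hat s_N(L)\Rightarrow N(0,1)$. For fixed $L$ and fixed smoothing parameters, this condition holds whenever $\sigma_N^2(L)\asymp N^{-\gamma}$ for some $\gamma>0$. When $\gamma=1$, the limiting variance of $\sqrt NL(\hat\xi-\xi^0)$ is the information bound $\sup_uL(u)^2/E\{w(Du)^2\}$.*

*(c) There are parameters $\xi^N$ with $\|\xi^N-\xi^0\|\le C$ for which the following holds. Any interval with asymptotic coverage at least $1-\alpha$ under both $\xi^0$ and $\xi^N$ has length at least $\sigma_N(L)$ with $\xi^0$-probability at least $1/2-2\alpha-o(1)$.*

Thus the intervals that James and Silverman compute from the penalized information remain valid without a finite basis. For $\alpha<1/4$ their length is of the best possible order.

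**Corollary 2** *Under the assumptions of Corollary 1, let $\{L_t\}$ be a countable family of nonzero continuous linear functionals. Given the data, let $\hat G_t$ be centered Gaussian with covariance $\hat I_N^{-1}(L_s,L_t)$, and let $\hat q$ be the $1-\alpha$ quantile of $\sup_t|\hat G_t|/\hat\sigma_N(L_t)$. For every $a>1$,*

$$\liminf_{N\to\infty} P\big\{|L_t(\hat\xi-\xi^0)|\le a\,\hat q\,\hat\sigma_N(L_t)\text{ for all }t\big\}\ge1-\alpha .$$

Evaluation at rational points gives joint bands for all the $\beta_k$, $f_k$ and $f_k'$.

**Corollary 3** *Assume (A-1) to (A-5) and $1\le r\le\bar r$ for a fixed $\bar r$. Let $M_j$ be the supremum of (2) with $j$ terms. With probability tending to one, $M_j-j\sqrt N$ is maximized over $1\le j\le\bar r$ at $j=r$.*

## 4 An example

Let $X$ be Brownian motion started at an independent standard normal value, and let the response be Gaussian. Use the full Sobolev spaces and fixed penalties. All the assumptions hold if the $\beta_k^0$ are linearly independent and no $f_k^0$ is linear. For $0<t<1$ and $0<|z|<T$,

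$$\sigma_N\{\beta_k(t)\}\asymp N^{-1/4},\qquad\sigma_N\{f_k(z)\}\asymp N^{-3/8}.$$

The second upper bound is part of Lemma 3 below. For the first, that lemma shows that $t\mapsto\int_t^1b_k$ has $L^2$ norm $O(N^{-1/2})$ and $H^3$ norm $O(1)$ when $\|u\|_N\le1$. Interpolation then gives $\sup|b_k|=O(N^{-1/4})$. The lower bounds come from smooth bumps with integral zero, height $\tau^{3/2}$ and width $\tau$, with $\tau=N^{-1/6}$ and $\tau=N^{-1/4}$ respectively.

By Corollary 1(b), a single fit gives asymptotically exact intervals for both kinds of curve, although they converge at different rates.

## 5 Discussion

With a fixed penalty, each $\hat f_k$ can have about $N^{1/4}$ degrees of freedom. Norm bounds alone then leave two quadratic terms in the likelihood equations of the same size as the standard error. Both involve the product of the errors in $f_k$ and $f_k'$. This product is a derivative, and integration by parts shows that the two terms are negligible. The other interactions are small because the covariance of $X$ has finite trace, which limits each $\hat\beta_k$ to about $N^{1/5}$ degrees of freedom.

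Some restrictions remain. We use random predictors and a concave log likelihood, whereas the finite dimensional theory allows fixed designs and does not require concavity. We analyze the joint maximizer of (2), not the stagewise algorithm, and we do not force the indices to be uncorrelated. We do not cover measurement error, data-driven smoothing parameters, or ridge functions that remain nonlinear where the index density tends to zero. Finally, a superfluous term violates (A-5), so Theorem 2 does not justify a chi-squared test for it. Corollary 3 offers another way to choose $r$.

## A Proofs

### Notation and preliminary lemmas

Let $\|\cdot\|_p$ denote the $L^p(P)$ norm. Put

$$|b|_N^2=N\|b\|_\Gamma^2+\|b\|_{H^2}^2,\qquad\Lambda(x)=\sup_{|b|_N\le1}|\langle x,b\rangle|,$$

$$d^2(\xi)=E\big[1_{\{Z\in J\}}\min\{1,(F_\xi-F_0)^2\}\big].$$

On a compact interval, the unit balls of $H^2$ and $H^1$ have supremum norm entropies $O(e^{-1/2})$ and $O(e^{-1})$ at scale $e$ (Birman and Solomjak, 1967).

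**Lemma 1** *Suppose the functions $\psi$ in a class are bounded by $U$ and satisfy $\|\psi\|_2\le\sigma$. Suppose that for each $t\in(0,1]$ the class is covered by $e^{K/t}$ brackets of $L^2$ size $t\sigma$, where $K\ge1$. Then*
$$E\sup_\psi\Big|\sum_i\{\psi(X_i,Y_i)-E\psi\}\Big|\le C(\sigma\sqrt{NK}+UK).$$

This is Lemma 3.4.2 of van der Vaart and Wellner (1996) with the entropy integral evaluated. The next two lemmas are proved in Appendix B.

**Lemma 2** *There is $c>0$ such that, if $d(\xi)\le c$, then the centered variables $\langle X,\beta_k\rangle$ are linearly independent and, after relabelling, $\max_k\|\beta_k-\beta_k^0\|_\Gamma\le Cd(\xi)$. The constants do not depend on $\xi$.*

**Lemma 3** *(i) If $\|u\|_N\le1$, then $|b_k|_N\le C$, $\int h_k''^2\le C$, and*

$$|H(Z)|\le CN^{-3/8}(1+|Z|),\quad\|H(Z)\|_2\le CN^{-1/2},\quad|h_k'(Z_k)|\le CN^{-1/8},\quad\|h_k'(Z_k)\|_2\le CN^{-1/4}.$$

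*(ii) For all $u$, $\|H(Z)\|_2\le C\|H\|_{L^2(J)}$ and $|H(Z)|\le C(1+|Z|)\sup_J|H|$. The kernel of $D$ is $\mathcal N$.*

*(iii) The eigenvalues of $\|\cdot\|_\Gamma^2$ relative to the $H^2$ norm are $O(j^{-5})$, and $\|\Lambda(X)\|_p\le C_pN^{-2/5}$ for every $p$.*

Fix a small $\varepsilon>0$. We write $a\lesssim b$ if $a\le C_\varepsilon N^{C\varepsilon}b$, where the constant in the exponent is free of $\varepsilon$. For quantities depending on the sample, this is to hold with probability tending to one. A probability or an error is *negligible* if it is $O(N^{-p})$ for every $p$.

Since $w'(\eta)=E_\eta(2\ell'\ell''+\ell'^3)$, we have $w(\eta)+|w'(\eta)|\le Ce^{C|\eta|}$. Let

$$M=1+\|X\|_{L^2}+N^{2/5}\Lambda(X)+e^{C|F_0|}+\max_{1\le j\le3}\sup_{|t|\le1}|\ell^{(j)}(Y,F_0+t)|.$$

Every moment of $M$ is bounded in $N$. Hence $\mathcal G=\{M\le N^\varepsilon\}$ has negligible complement, and it contains all the observations with probability tending to one. We write $\|\cdot\|_\infty$ for the supremum over $\mathcal G$, and we always apply Lemma 1 to functions multiplied by $1_{\mathcal G}$.

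For each fixed $b$, (A-2) gives $|\langle X,b\rangle|\lesssim\|b\|_\Gamma$ off a negligible event, with constants uniform in $b$. By the Cauchy–Schwarz inequality, negligible events may be discarded in expectations of variables whose moments grow polynomially in $N$. We use these two facts without further comment.

By (A-2) and (A-3), any $Q=\langle X,\beta\rangle$ with $\int\beta=1$ has a density of total variation at most $C$, which is therefore bounded by $C$. The Cauchy–Schwarz inequality and Fubini's theorem give

$$\int_{|y-Q|\le\tau}|f''|\le\sqrt{2\tau}\,\|f''\|_{L^2},\qquad\Big\|\int_{|y-Q|\le\tau}|f''|\Big\|_2\le C\tau\|f''\|_{L^2}.\tag{5}$$

### Proof of Theorem 1

*Step 1: a global bound.* We show that, with probability tending to one, for all $\xi$,

$$l(\xi)-l(\xi^0)\le-cNd^2(\xi)+\tfrac14\Omega_N(\xi,\xi)+N^{1/3+C\varepsilon}.\tag{6}$$

The argument allows $\xi$ to have any fixed number of terms. We regard $l$ and $d$ as functions of $F=F_\xi$.

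Let $\tau=N^{-1/3}$ and $R=2^jN^{1/6}$ with $j\ge0$. When $\|\xi\|\le R$, each $f_k$ is $CR$-Lipschitz. The corresponding class of $F$ therefore has entropy $\lesssim Re^{-1/2}$ at scale $e$, in the supremum norm over $\|x\|_{L^2}\le N^\varepsilon$. Take a $\tau$-net within the class, and let $\tilde F$ be the point nearest to $F$. Put $\bar F=(F_0+\tilde F)/2$. Concavity gives

$$l(F)-l(F_0)\le2\{l(\bar F)-l(F_0)\}-\{l(F_0+\tilde F-F)-l(F_0)\}.\tag{7}$$

In an exponential family, the Hellinger affinity between $\eta$ and $\eta+s$ decreases as $s$ moves away from zero. It equals $1-w(\eta)s^2/8+o(s^2)$, locally uniformly in $\eta$. So it is at most $1-c\min(1,s^2)$ for bounded $\eta$. It follows that

$$E\exp[\{l(\bar F)-l(F_0)\}/2]\le\exp\{-cNd^2(\tilde F)\}.$$

Also $d^2(F)\le2d^2(\tilde F)+3\tau^2$ for large $N$. Apply Markov's inequality and a union bound over the net and over $j$. The first term of (7) is then at most $-cNd^2(F)$ plus a quantity $\lesssim RN^{1/6}$.

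The second term of (7) is bounded by $|\sum_iS_i(\tilde F-F)(X_i)|+N^{1+\varepsilon}\tau^2$. Lemma 1 with $\sigma,U\lesssim\tau$ and $K\lesssim RN^{1/6}$ bounds the expected supremum of the truncated sum by $\lesssim R^{1/2}N^{1/4}+RN^{-1/6}\le2RN^{1/6}$. By Markov's inequality, the supremum is $\lesssim R^{3/2}N^{1/12}$ except with probability $N^{-\varepsilon}2^{-j/2}$. These probabilities are summable in $j$. Choosing the least $R\ge\|\xi\|$ and using Young's inequality proves (6).

By (6), the criterion is coercive. It is weakly upper semicontinuous because $H^2$ embeds compactly in $C^1$. Hence a maximizer exists. Since $\Omega_N(\xi^0,\xi^0)\le CN^{1/5}$, comparison with $\xi^0$ gives

$$\Omega_N(\hat\xi,\hat\xi)+Nd^2(\hat\xi)\lesssim N^{1/3}.$$

*Step 2: the components.* Relabel by Lemma 2 and write $\hat u=\hat\xi-\xi^0$, with components $\hat h_k,\hat b_k$ and additive part $\hat H$. Then $\|\hat b_k\|_\Gamma\lesssim N^{-1/3}$ and $\|\hat h_k\|_{H^2}\lesssim N^{1/6}$. With $\Delta_k=\langle X,\hat b_k\rangle$,

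$$F_{\hat\xi}-F_0=\hat H(Z)+\sum_k\{\hat f_k(Z_k+\Delta_k)-\hat f_k(Z_k)\}.$$

Let $a=\max_k\|\hat h_k'\|_{L^2(J_k)}$. By (5), the sum has $L^2$ norm $\lesssim N^{-1/3}(1+a)$ on $\{Z\in J\}$. Therefore

$$\int_J\min(1,\hat H^2)\lesssim N^{-2/3}(1+a)^2.\tag{8}$$

Both $a$ and the Lipschitz constant of $\hat H$ are $\lesssim N^{1/6}$. By Fubini's theorem, for each $k$ some segment crossing $J$ parallel to the $k$th axis carries integral $\lesssim N^{-1/3}$. On that segment $\min(1,\sup|\hat H|)^3\lesssim N^{1/6-1/3}$. As $\hat H$ is additive, $\sup_J|\hat H|\to0$, and the minimum in (8) can be dropped.

The interpolation inequality

$$a\le CN^{1/4}\|\hat H\|_{L^2(J)}+CN^{-1/4}\max_k\|\hat h_k''\|_{L^2}$$

combined with (8) now gives $a\lesssim1$ and $\|\hat H\|_{L^2(J)}\lesssim N^{-1/3}$. By Lemma 3(ii), $V_N(\hat u,\hat u)\lesssim N^{1/3}$. Thus $\|\hat u\|_N\lesssim N^{1/6}$. ∎

### Proof of Theorem 2

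For $u,\tilde u\in\mathcal U$ define

$$A(\tilde u,u)=\sum_{i,k}S_i\tilde h_k'(Z_{ik})\langle X_i,b_k\rangle,\qquad Q(\tilde u,u)=N\sum_kE\{w\tilde H(Z)\tilde h_k'(Z_k)\langle X,b_k\rangle\}.$$

On $\|\tilde u\|_N\le1$ and $|b_k|_N\le1$, approximate $\tilde h_k'$ uniformly to within $tN^{-1/4}$, and $\langle x,b_k\rangle$ to within $tN^{-1/2}$. By Lemma 3, Lemma 1 applies with $\sigma\lesssim N^{-3/4}$, $U\lesssim N^{-21/40}$ and $K\lesssim N^{1/4}$. So, uniformly in $u$ and $\tilde u$,

$$|A(\tilde u,u)|\lesssim N^{-1/8}\|\tilde u\|_N\max_k|b_k|_N.\tag{9}$$

We need three more lemmas. In the first, $\hat u$ is an arbitrary element of $\mathcal U$, and $\hat f_k$, $\hat F$ and $\hat D$ are evaluated at $\xi^0+\hat u$.

**Lemma 4** *Let $1\le\kappa\le N^{1/20}$, $R=\kappa N^{1/8}$ and $1\le B\le CR$ be nonrandom. Uniformly over $\|\hat u\|_N\le R$, $\max_k|\hat b_k|_N\le B$ and $\|u\|_N\le1$,*

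$$\sum_i\ell'\{Y_i,\hat F(X_i)\}\hat Du(X_i)=I_N(u^*,u)-V_N(\hat u,u)+A(\hat u,u)-Q(\hat u,u)+\mathrm{rem},$$

*where $|\mathrm{rem}|\lesssim\kappa BN^{-1/8}+\kappa^{5/2}N^{-3/80}$.*

*Proof.* Put $\delta=RN^{-1/2}$ and $\Delta_k=\langle X,\hat b_k\rangle$. Define $\rho=\hat F-F_0-D\hat u$ and

$$q=\sum_k\Big[\Delta_k\int_0^1\{h_k'(Z_k+s\Delta_k)-h_k'(Z_k)\}\,ds+\{\hat f_k'(Z_k+\Delta_k)-\hat f_k'(Z_k)\}\langle X,b_k\rangle\Big].$$

Then

$$\hat Du-Du=\sum_k\{\hat h_k'(Z_k)\langle X,b_k\rangle+h_k'(Z_k)\Delta_k\}+q.\tag{10}$$

The sum in the lemma is therefore

$$I_N(u^*,u)+A(\hat u,u)+A(u,\hat u)+\sum_i\psi(X_i,Y_i),\qquad\psi=\{\ell'(Y,\hat F)-S\}\hat Du+Sq.$$

By (9), $|A(u,\hat u)|\lesssim BN^{-1/8}$. It remains to treat $\psi$.

*Sizes.* We have $\|\Delta_k\|_\infty\lesssim\kappa N^{-11/40}$ and $\|\langle X,b_k\rangle\|_\infty\lesssim N^{-2/5}$. Inside expectations, these variables may be bounded by $BN^{-1/2}\le C\delta$ and $N^{-1/2}$.

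Let $\omega_k(f)=\int_{|y-Z_k|\le|\Delta_k|}|f''|$. For $f=h_k$ or $f=\hat f_k/R$, (5) gives $\|\omega_k(f)\|_\infty\lesssim\kappa^{1/2}N^{-11/80}$ and $\|\omega_k(f)\|_2\lesssim\delta$. Moreover

$$|q|\le\sum_k\{|\Delta_k|\omega_k(h_k)+\omega_k(\hat f_k)|\langle X,b_k\rangle|\},\qquad|\rho|\le\sum_k|\Delta_k|\{|\hat h_k'(Z_k)|+\omega_k(\hat f_k)\}.$$

Together with Lemma 3 and (10), these give the following bounds, in the sense of $\lesssim$.

| | supremum on $\mathcal G$ | $L^2$ norm |
|---|---|---|
| $q$ | $\kappa^{3/2}N^{-33/80}$ | $\delta^2$ |
| $\hat Du-Du$ | $\kappa^{3/2}N^{-2/5}$ | $\kappa N^{-5/8}$ |
| $\hat Du$ | $\kappa^{3/2}N^{-3/8}$ | $N^{-1/2}$ |
| $\rho$ | $\kappa^{5/2}N^{-11/40}$ | $\kappa BN^{-5/8}$ |
| $\hat F-F_0$ | $\kappa^{5/2}N^{-1/4}$ | $\delta$ |
| $\psi1_{\mathcal G}$ | $\kappa^{3/2}N^{-33/80}$ | $\kappa^{5/2}N^{-3/4}$ |

Table 1: *Bounds used in the expansion. The last row uses $|\hat F-F_0|\le1$ on $\mathcal G$.*

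*Fluctuation.* For $t\in(0,1]$, divide the pairs $(\hat u,u)$ into cells. Within a cell, and uniformly over the arguments arising on $\mathcal G$, we require that:

- $h_0,\ \hat h_0/R,\ h_k,\ \hat f_k/R,\ \langle x,b_k\rangle$ and $\Delta_k/R$ vary by at most $t^2N^{-1/2}$;
- $h_k'$ and $\hat f_k'/R$ vary by at most $tN^{-3/8}$.

The logarithm of the number of cells is $\lesssim N^{3/8}/t$. By the first part of (5), every oscillation below is at most $t$ times a power of $N$ on $\mathcal G$. Discarding a negligible event thus costs $t$ times a negligible amount.

Apply the second part of (5) at a fixed member of the cell. For $f=h_k$ or $\hat f_k/R$, the pointwise oscillation of $f'(Z_k+s\Delta_k)$ over the cell has $L^2$ norm $\lesssim t\delta$, uniformly in $s\in[0,1]$. Varying one factor at a time, the oscillation of $q$ has $L^2$ norm $\lesssim t\delta^2$. By (10), that of $\hat Du$ has norm $\lesssim tN^{-1/2}$. That of $\hat F$ has norm $\lesssim t\delta$, because $\sup_{|y-Z_k|\le|\Delta_k|+\delta}|\hat f_k'(y)|$ has $L^2$ norm $\lesssim1$.

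With the suprema in Table 1, each cell gives a bracket for $\psi1_{\mathcal G}$ of size $\lesssim t\kappa^{5/2}N^{-3/4}$. Lemma 1 with $K\lesssim N^{3/8}$ yields

$$\sup\Big|\sum_i\psi(X_i,Y_i)-NE(\psi1_{\mathcal G})\Big|\lesssim\kappa^{5/2}N^{-1/16}+\kappa^{3/2}N^{-3/80}.$$

*Mean.* Expand $\ell'$ about $F_0$ on $\mathcal G$, and use $E(S\mid X)=0$ and $E\{\ell''(Y,F_0)\mid X\}=-w$. Then $NE(\psi1_{\mathcal G})$ differs from $-NE\{w(\hat F-F_0)\hat Du\}$ by $\lesssim N\delta^2\|\hat Du\|_\infty\lesssim\kappa^{7/2}N^{-1/8}$. Next,

$$\begin{aligned}(\hat F-F_0)\hat Du={}&D\hat u\,Du+\hat H\sum_k\hat h_k'\langle X,b_k\rangle\\&+(D\hat u-\hat H)\sum_k\hat h_k'\langle X,b_k\rangle+D\hat u\sum_kh_k'\Delta_k+\rho\,\hat Du+q\,D\hat u .\end{aligned}$$

Multiply by $Nw$ and take expectations. The first two terms give $V_N(\hat u,u)+Q(\hat u,u)$. Each of the next three is $\lesssim\kappa BN^{-1/8}$, and the last is $\lesssim N\delta^3=\kappa^3N^{-1/8}$. Since $\kappa^{7/2}N^{-1/8}\le\kappa^{5/2}N^{-3/80}$, the lemma follows. ∎

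**Lemma 5** *Let $\Psi\in C^1(\mathbb R^r)$ satisfy $|\Psi(Z)|\le a(1+|Z|^2)$ and $|\nabla\Psi(Z)|\le N(1+|Z|^2)$, where $a\ge1/N$. Then $|E\{w\,\partial_k\Psi(Z)\langle X,b\rangle\}|\lesssim a\|b\|_\Gamma$.*

*Proof.* Take $\|b\|_\Gamma=1$. Let $W$ be an orthonormal basis for the span of the centered variables $Z_1,\dots,Z_r,\langle X,b\rangle$. These variables are affine in $W$. There is a direction $e$, with $|e|\le C$, along which $Z_k$ has derivative one and the other $Z_l$ are constant.

Let $\phi$ be $C^1$ with compact support. Applying (A-3) to $E\{\phi(W+te)-\phi(W)\}/t$ and letting $t\to0$ gives $|E\partial_e\phi(W)|\le C\sup|\phi|$, where the supremum is over the support of $W$.

Take $\phi=\chi(W)\,w(F_0)\Psi(Z)\langle X,b\rangle$. Here $\chi$ is a smooth cutoff with bounded gradient, equal to one on $|W|\le(\log N)^{2/3}$ and zero beyond twice that radius. Where $\chi\ne0$ we have $w+|w'|\lesssim1$. Hence $\phi$, and every term of $\partial_e\phi$ not involving $\partial_k\Psi$, is $\lesssim a$ on the support of $W$. The event $\chi(W)\ne1$ is negligible by (A-2). ∎

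**Lemma 6** *Let $H^*$ and $b_k^*$ be the components of $u^*$. Then $E\|u^*\|_N^2\le CN^{1/4}$, $E|b_k^*|_N^2\le CN^{1/5}$, $\sup_J|H^*|\lesssim N^{-3/8}$ and $\sup_{\|u\|_N\le1}|A(u^*,u)|\lesssim N^{-1/40}$.*

*Proof.* Let $\varphi_i$, $v_z$ and $v_{k,z}$ represent the functionals $Du(X_i)$, $H(z)$ and $h_k'(z_k)$ in the inner product $I_N$. By Lemma 3,

$$\|v_Z\|_N\le CN^{-3/8}(1+|Z|),\qquad\|v_{k,Z}\|_N\le CN^{-1/8},\qquad\|\varphi_i-v_{Z_i}\|_N\le C\Lambda(X_i).$$

Since $u^*=\sum_iS_i\varphi_i$, the first claim follows.

For the second claim, $s_N\le\sigma_N$ gives $E\langle x,b_k^*\rangle^2\le C\Lambda(x)^2$. Hence $NE\|b_k^*\|_\Gamma^2\le CN^{1/5}$. Also $\Omega_N(u^*,u)=I_N(u^*,u)-V_N(u^*,u)$, and each term on the right has variance at most $V_N(u,u)$. So

$$\operatorname{Var}\Omega_N(u^*,u)\le\min\{\Omega_N(u,u),4V_N(u,u)\}.$$

Sum this over an $\Omega_N$-orthonormal basis of the $b_k$ coordinate space that diagonalizes $\|\cdot\|_\Gamma^2$. On that space $V_N(u,u)\le CN\|b_k\|_\Gamma^2$, so Lemma 3(iii) gives $E\|b_k^*\|_{H^2}^2\le C\sum_j\min(1,Nj^{-5})\le CN^{1/5}$.

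For $z\in J$, the sum $H^*(z)=\sum_iS_iI_N(v_z,\varphi_i)$ has variance $O(N^{-3/4})$, and its summands are $O(N^{-3/4})$ in every $L^p$. Rosenthal's inequality gives $\|H^*(z)\|_p\le C_pN^{-3/8}$. The Lipschitz constant of $H^*$ on $J$ is $O_P(1)$, so a union bound over a grid of mesh $1/N$ proves the third claim.

Finally,

$$A(u^*,u)=\sum_k\sum_{i,j}S_iS_j\,I_N(v_{k,Z_i},\varphi_j)\langle X_i,b_k\rangle .$$

For each $k$, view the double sum as an element of the Hilbert space dual to $|\cdot|_N$, in which $\langle X_i,\cdot\rangle$ has norm $\Lambda(X_i)$. The terms with $i\ne j$ are orthogonal for distinct unordered pairs. For fixed $v$ we have $NE\{S_j^2I_N(v,\varphi_j)^2\}=V_N(v,v)\le\|v\|_N^2$. The off-diagonal sum therefore has second moment at most

$$CN\cdot N^{-1/4}E(w\Lambda^2)\le CN^{-1/20}.$$

The diagonal sum has variance $O(N^{1-1/4-3/4-4/5})$. To bound its mean, let $\Psi(z)=\|v_z\|_N^2$. This is $C^1$ because $H^2$ embeds in $C^{1,1/2}$, and

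$$I_N(v_{k,Z_i},\varphi_i)=\tfrac12\partial_k\Psi(Z_i)+O\{N^{-1/8}\Lambda(X_i)\}.$$

By Lemma 5, the first term contributes $\lesssim N^{1-3/4-1/2}$ to the mean. The second contributes $O(N^{1-1/8-2/5-1/2})=O(N^{-1/40})$. ∎

*The expansion.* Now let $\hat u=\hat\xi-\xi^0$. The likelihood equations state that the left side in Lemma 4 equals $\Omega_N(\hat\xi,u)$. Hence, for $\|u\|_N\le1$,

$$I_N(\hat u-u^*-m_N,u)=A(\hat u,u)-Q(\hat u,u)+\mathrm{rem}.\tag{11}$$

We use (11) twice. By Theorem 1, we may first take $\kappa=N^{1/20}$ and $B=CR$. Then (9) gives $|A|\lesssim\kappa$, Lemma 3 gives $|Q|\lesssim\kappa^2$, and $|\mathrm{rem}|\lesssim\kappa^2$. Also $\|m_N\|_N^2\le\Omega_N(\xi^0,\xi^0)\le CN^{1/5}$. Therefore

$$\|\hat u-u^*\|_N\lesssim N^{1/10}.\tag{12}$$

By (12) and Lemmas 3 and 6,

$$\|\hat u\|_N\lesssim N^{1/8},\qquad|\hat b_k|_N\lesssim N^{1/10},\qquad\sup_J|\hat H|\lesssim N^{-11/40}.$$

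We may now take $\kappa\lesssim1$ and $B\lesssim N^{1/10}$, so that $|\mathrm{rem}|\lesssim N^{-1/40}$. By (9), (12) and Lemma 6,

$$|A(\hat u,u)|\le|A(u^*,u)|+|A(\hat u-u^*,u)|\lesssim N^{-1/40}.$$

Since $\hat H\hat h_k'=\frac12\partial_k(\hat H^2)$, Lemmas 3(ii) and 5 give $|Q(\hat u,u)|\lesssim N^{1-11/20-1/2}=N^{-1/20}$. As $\varepsilon$ is arbitrary, (11) proves (3).

*The Gaussian coupling.* Let $a_j$ be the eigenvalues of $V_N/N$ relative to $\|\cdot\|^2$. The first bound of Lemma 6, with $\lambda_f=\lambda_\beta=1$, reads $\sum_jna_j/(1+na_j)\le Cn^{1/4}$ for all $n$. Taking $n=\lceil1/a_j\rceil$ gives $a_j\le Cj^{-4}$. The covariance of $u^*$ in $\|\cdot\|_N$ therefore has eigenvalues at most $CNj^{-4}$. Its trace beyond the first $p=\lceil\sqrt N\rceil$ eigenvectors is $O(N^{-1/2})$.

Replace each $S_i\varphi_i$ by its truncation to $\mathcal G$, recentered. This changes the sum, and the Gaussian element with matching covariance, by a negligible amount in quadratic Wasserstein distance. The new summands have norm $\lesssim N^{-3/8}$.

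Theorem 1.1 of Zhai (2018) states that a sum of $N$ independent, identically distributed centered vectors in $\mathbb R^p$, each of norm at most $U$, is within quadratic Wasserstein distance $5\sqrt p\,U(1+\log N)$ of the Gaussian vector with the same covariance. Applying it to the first $p$ coordinates gives a coupling with $(E\|u^*-G_N\|_N^2)^{1/2}\lesssim N^{-1/8}$.

*The bias.* Suppose the smoothing parameters are bounded and $\|u_N\|_N\le1$. Any subsequence has a further subsequence on which the smoothing parameters converge and $u_N$ converges weakly. Since $E\{w(Du_N)^2\}\le1/N$, the limit lies in $\mathcal N$. The space $\mathcal N$ is the direct sum of its $h$ and $b$ parts, and $\xi^0$ is orthogonal to each. Hence $\Omega_N(\xi^0,u_N)\to0$. This shows that $\|m_N\|_N\to0$, and (4) follows from the definition of $\sigma_N$. ∎

### Proof of Corollary 1

We first show that

$$\sup_{\|u\|_N\le1}|\hat V_N(u,u)-V_N(u,u)|\lesssim N^{-1/8}.\tag{13}$$

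Use Table 1 and the cells of Lemma 4 with $\kappa\lesssim1$. Lemma 1 applies to $w(\hat Du)^2$ and to $(\hat Du)^2$ with $\sigma\lesssim N^{-7/8}$, $U\lesssim N^{-3/4}$ and $K\lesssim N^{3/8}$. Their centered sums are thus $\lesssim N^{-3/16}$. Also $|NE\{w(\hat Du)^2\}-V_N(u,u)|\lesssim N^{-1/8}$, $NE(\hat Du)^2\lesssim1$ and $\|w(\hat F)-w\|_\infty\lesssim N^{-1/4}$. This proves (13).

It follows that $\hat\sigma_N/\sigma_N\to1$ and $(\hat s_N^2-s_N^2)/\sigma_N^2\to0$ in probability, uniformly in $L$. Since $L(G_N)\sim N(0,s_N^2)$, (4) gives (a) and the first part of (b).

For fixed $L$ and a fixed penalty, the spectral theorem gives a finite measure $\nu$ on $[0,\infty)$ with

$$\sigma_N^2=\int\frac{d\nu(a)}{1+Na},\qquad s_N^2=\int\frac{Na\,d\nu(a)}{(1+Na)^2}.$$

Hence $\sigma_N^2-\sigma_{KN}^2\le(K-1)s_N^2$. If $\sigma_N^2\asymp N^{-\gamma}$, a large fixed $K$ makes the left side at least $\sigma_N^2/2$. If $\gamma=1$, both $N\sigma_N^2$ and $Ns_N^2$ increase to $\int a^{-1}d\nu$, which is the stated information bound.

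For (c), choose $v$ with $\|v\|_N=1$ and $L(v)=\sigma_N(L)$, and put $\xi^N=\xi^0+v$. The squared Hellinger distance $\int(\sqrt{p_\eta}-\sqrt{p_{\eta+s}})^2$ is at most $s^2/4$ times the supremum of $w(\cdot)$ between $\eta$ and $\eta+s$. By Table 1 with $\kappa=1$ and $B=C$, the squared Hellinger distance between the two laws of the sample is at most $V_N(v,v)/4+o(1)\le1/4+o(1)$. Their total variation distance is thus at most $1/2+o(1)$. So, with $\xi^0$-probability at least $1/2-2\alpha-o(1)$, the interval contains both $L(\xi^0)$ and $L(\xi^N)$. ∎

### Proof of Corollary 2

Let $q_N$ be the $1-\alpha$ quantile of $\sup_t|L_t(G_N)|/\sigma_N(L_t)$, and choose $a_0>1$ with $a_0^3<a$. By (13), $a_0^{-2}I_N\le\hat I_N\le a_0^2I_N$ with probability tending to one. On this event, the covariance of $G_N$ is at most $a_0^2\hat I_N^{-1}$.

Enlarging the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955). Hence $q_N\le a_0^2\hat q$. The result follows from (4), because $\sigma_N\le a_0\hat\sigma_N$ and $\hat q\ge\Phi^{-1}(1-\alpha/2)>0$. ∎

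### Proof of Corollary 3

We have $M_r\ge l(\xi^0)-CN^{1/5}$. For $j>r$, (6) gives $M_j\le l(\xi^0)+N^{1/3+C\varepsilon}$. A model with $j<r$ terms can be written with $r$ linearly dependent indices, so $d>c$ by Lemma 2. Then (6) gives $M_j\le l(\xi^0)-cN$. The penalty $j\sqrt N$ separates these cases. ∎

## B Identifiability and bounds for $I_N$

### Proof of Lemma 2

Let $W$ be an orthonormal basis for the span of the centered variables $\langle X,\beta_k^0\rangle$ and $\langle X,\beta_k\rangle$. Write these variables as $\theta_k^TW$ and $\vartheta_k^TW$. The Gram matrix of the $\theta_k$ is the fixed nonsingular matrix $\operatorname{Cov}(Z)$. Both $F_0$ and $F_\xi$ are functions of $W$.

Suppose first that $r\ge2$. We claim that, for unit vectors $x$ and $y$,

$$(x^T\vartheta_k)(y^T\vartheta_k)=0\ \text{ for all }k\quad\Longrightarrow\quad\max_l|(x^T\theta_l)(y^T\theta_l)|\le Cd(\xi).\tag{14}$$

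By (A-5), the functions $f_l^{0\prime\prime}(z_l)$ are linearly independent on $J$. Compactness of the unit sphere gives $c_0>0$ such that, for all $a\in\mathbb R^r$,

$$P\Big\{Z\in J,\ \Big|\sum_la_lf_l^{0\prime\prime}(Z_l)\Big|\ge2c_0|a|\Big\}\ge2c_0.$$

Take the mixed second difference over the four points $W$, $W+tx$, $W+ty$ and $W+tx+ty$. It annihilates $F_\xi$. Applied to $F_0$ it gives $t^2\sum_la_l\bar f_l(Z_l)$. Here $a_l=(x^T\theta_l)(y^T\theta_l)$, and $\bar f_l$ is an average of translates of $f_l^{0\prime\prime}$ by at most $Ct$.

Translation is continuous in $L^1$ and $Z_l$ has a bounded density. So $E|\bar f_l(Z_l)-f_l^{0\prime\prime}(Z_l)|\to0$ as $t\to0$, uniformly in $x,y$ and $\xi$. For a small fixed $t$, with probability at least $c_0$, all four points have their true indices in $J$ and the second difference is at least $c_0t^2|a|$ in absolute value.

For one of the four shifts, then, the event that the true index is in $J$ and $|F_\xi-F_0|\ge c_0t^2|a|/4$ has probability at least $c_0/4$. By (A-3), if $t$ is small enough, the unshifted event has probability at least $c_0/8$. Since $|a|\le C$, we obtain $d(\xi)\ge c|a|$. This proves (14).

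Let $\mathcal V$ be the span of the $\vartheta_k$. Taking $x\perp\mathcal V$ and $y=\theta_l/|\theta_l|$ in (14) shows that each $\theta_l$ is within $Cd(\xi)$ of $\mathcal V$. For small $d(\xi)$, the projections of the $\theta_l$ are therefore a well-conditioned basis of $\mathcal V$, and $\dim\mathcal V=r$.

Choose a unit vector $x_k\in\mathcal V$ orthogonal to every $\vartheta_j$ with $j\ne k$. Some index $\pi(k)$ has $|x_k^T\theta_{\pi(k)}|\ge c$. Applying (14) with $x=x_k$ and any $y\perp\vartheta_k$ gives

$$|\theta_{\pi(k)}-t_k\vartheta_k|\le Cd(\xi)\quad\text{for some scalar }t_k.\tag{15}$$

The map $\pi$ is injective, since $\pi(j)=\pi(k)$ with $j\ne k$ would give $|x_k^T\theta_{\pi(k)}|\le Cd(\xi)$.

When $r=1$, (15) follows directly from the same probability argument, using a first difference along $x\perp\vartheta_1$ and $f_1^{0\prime}$ in place of $f_1^{0\prime\prime}$.

Finally, (15) says that $\|\beta^0_{\pi(k)}-t_k\beta_k\|_\Gamma\le Cd(\xi)$. Both curves integrate to one, so (A-2) gives $|1-t_k|\le Cd(\xi)$. The lemma follows. ∎

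### Proof of Lemma 3

Apply Lemma 2 to $\xi^0+tu$. For small $t$ no relabelling occurs. Dividing by $t$ and using dominated convergence gives $\|b_k\|_\Gamma\le C\|1_{\{Z\in J\}}Du\|_2$. The $f_k^{0\prime}$ are bounded, and both $w$ and the density of $Z$ are bounded below on $J$. Therefore

$$\|H\|_{L^2(J)}^2+\sum_k\|b_k\|_\Gamma^2\le C\,E\{w(Du)^2\}.\tag{16}$$

This inequality replaces the assumption of a nonsingular information matrix. With (A-2), it also shows that the kernel of $D$ is $\mathcal N$.

Write $H$ as its Lebesgue mean on $J$ plus the centered functions $h_k-\bar h_k$. These pieces are orthogonal in $L^2(J)$, so each has norm at most $C\|H\|_{L^2(J)}$. Under the second alternative of (A-4), $h_k$ is linear on an interval at each end of $J_k$. Its values less $\bar h_k$, and its slopes, at the ends of $J_k$ are then at most $C\|H\|_{L^2(J)}$. Since the marginal densities are bounded, (ii) follows.

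For $0<\tau\le1$ and $j=0,1$, the standard interpolation inequalities on $J_k$ read

$$\tau^j\|h^{(j)}\|_{L^2}+\tau^{j+1/2}\sup|h^{(j)}|\le C\big(\|h\|_{L^2}+\tau^2\|h''\|_{L^2}\big).$$

Take $h=h_k-\bar h_k$ and $\tau=N^{-1/4}$. If $\|u\|_N\le1$, the right side is $O(N^{-1/2})$ by (16). Together with the bounds on the linear continuation, this proves (i).

The covariance operator of $X$ has finite trace, so its eigenvalues are $O(j^{-1})$. The embedding $H^2\to L^2$ has singular values $O(j^{-2})$. The product inequality for singular values shows that the eigenvalues $\gamma_j$ in (iii) are $O(j^{-5})$. If $e_j$ is a corresponding $H^2$-orthonormal eigenbasis, then

$$\Lambda(X)^2=\sum_j\frac{\langle X,e_j\rangle^2}{1+N\gamma_j}.$$

By (A-2) and Minkowski's inequality, $\|\Lambda(X)^2\|_p\le C_p\sum_j\gamma_j/(1+N\gamma_j)\le C_pN^{-4/5}$. ∎
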